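\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\TC}{T_{\rm CRPT}}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bL}{\boldsymbol\Lambda}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\mb}{\mathbf}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf Uniform Cauchy Calibration of Random Projection Tests and the Sharp Number of Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cauchy-combined random projection test (CRPT) compares two high-dimensional Gaussian means by pooling the $p$-values of $B$ projected Hotelling tests. \citet{OPXQ} proved that its null tail is asymptotically Cauchy when the sample size and $B$ are fixed, the covariance eigenvalues are bounded, and the threshold $u$ diverges with $\log u=o(p)$. We remove each of these restrictions. For an arbitrary covariance matrix we give an explicit index $\Delta$ such that, when $\Delta$ is small, the relative error of the Cauchy approximation is at most $C\Delta\log^5(1/\Delta)$ at all significance levels simultaneously. The constant is absolute, and the rate is optimal up to the logarithm. For bounded eigenvalues and projection dimension $k=o(p)$, with $k$ at most a fixed fraction of the sample size, we obtain a necessary and sufficient condition on $B$. At a fixed sample size it reads $\log B=o(\sqrt p)$. On the boundary the test is anti-conservative, and beyond it the statistic diverges under the null. Finally, for fixed $B$ and $k$, the tail approximation holds in every fixed dimension $p>k$ and for every covariance matrix.
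\end{abstract}

\section{Introduction}

Many genomic studies compare two groups on far more features than there are subjects. Given independent $p$-dimensional samples $\mb x_1,\ldots,\mb x_{n_1}$ and $\mb y_1,\ldots,\mb y_{n_2}$ with means $\boldsymbol\mu_1,\boldsymbol\mu_2$ and common covariance matrix $\bS$, one wishes to test
\begin{equation}
H_0:\boldsymbol\mu_1=\boldsymbol\mu_2\quad\text{versus}\quad H_1:\boldsymbol\mu_1\ne\boldsymbol\mu_2 .
\end{equation}
Hotelling's test is unavailable once $p$ exceeds $n=n_1+n_2-2$. The tests of \citet{BS} and \citet{CQ} avoid inverting the sample covariance matrix. \citet{LJW} keep part of the covariance information by applying Hotelling's test to a random $k$-dimensional projection of the data. Pooling many projections stabilizes the decision \citep{Thulin,SLR}, but makes calibration harder, since the null law of a pooled statistic can depend on $\bS$ \citep{Sri26}.

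\citet{OPXQ} pool $B$ projections by the Cauchy rule of \citet{LX}. They compare the resulting statistic $\TC$ with a standard Cauchy variable $W_C$. Their main result (Theorem 2.2 there) concerns Gaussian data with the eigenvalues of $\bS$ bounded away from zero and infinity. It states that under $H_0$,
\begin{equation}\label{eq:old}
\frac{\PP(\TC>u)}{\PP(W_C>u)}\to1\qquad\text{for fixed $n$ and $B$, as $u\to\infty$ and $p/\log u\to\infty$.}
\end{equation}
This does not cover a fixed level such as $0.05$, or a growing number of projections. It also excludes $n\to\infty$, the regime of their power analysis, and the equicorrelated covariance matrix of their simulations.

The general theory of the Cauchy rule does not settle these cases. The tail approximations of \citet{LX}, \citet{Fang}, \citet{GJW} and \citet{YX} concern vanishing levels, and rest on pairwise normality or on assumptions about joint tails. The closest work at a fixed level is that of \citet{Ota}, who combines $B$ one-sided normal tests with common correlation $\rho\to0$. He shows that the common factor produces a random centring term, that the Cauchy cutoff is asymptotically exact if and only if $\rho\log^3B\to0$, and that the boundary limit is a Cauchy law convolved with a normal law. We find the same mechanism in CRPT. Projected Hotelling statistics do not follow a Gaussian copula, however, and the threshold turns out to involve $\log^2B$, $\log^3B$ or $\log^4B$, according to the sizes of $n$ and $k$.

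This paper makes three contributions.
\begin{itemize}
\item[] 1. We bound the distance from one of the ratio in \eqref{eq:old}, uniformly over all real $u$, with absolute constants. The sample size, the projection dimension and $B$ may grow, and $\bS$ may have arbitrarily large spikes.
\item[] 2. We show that this bound is optimal up to a logarithmic factor. Under bounded eigenvalues we determine exactly how fast $B$ may grow, and what happens when it grows faster.
\item[] 3. We prove the tail approximation for strongly dependent projections, including the case of fixed $p$.
\end{itemize}
Like \citet{OPXQ}, we start from the independence of the projected tests given the data. The main new tool is a bound, through the Wiener chaos expansion, on how far their conditional law is from the unconditional one.

Section \ref{sec:main} describes the test and gives the uniform approximation. Section \ref{sec:sharp} treats its sharpness, Section \ref{sec:tail} treats strong dependence, and Section \ref{sec:conc} concludes. The proofs are in the Appendix.

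\section{The Combined Random Projection Test}\label{sec:main}

We first recall the statistic and measure the dependence between two projections. We then state the main theorem. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and all probabilities are computed under $H_0$.

\subsection{The Cauchy combined statistic}

\begin{condition}\label{c:normal}
The two samples are independent random samples from $N(\boldsymbol\mu_1,\bS)$ and $N(\boldsymbol\mu_2,\bS)$, where $\bS$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_p>0$.
\end{condition}

\begin{condition}\label{c:proj}
We have $1\le k<\min(n,p)$. The entries of $\mb P_1,\ldots,\mb P_B\in\mathbb R^{k\times p}$ are independent standard normal variables, independent of the data.
\end{condition}

With $\mb S$ the pooled sample covariance matrix, put
\[
T_b^2=\frac{n_1n_2}{n_1+n_2}(\bar{\mb x}-\bar{\mb y})^\top\mb P_b^\top(\mb P_b\mb S\mb P_b^\top)^{-1}\mb P_b(\bar{\mb x}-\bar{\mb y}).
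\]
Write $N=n+1$, $m=N-k$ and $\nu=\min(k,m)$. Then $mT_b^2/(nk)$ has the $F(k,m)$ distribution. Let $p_b$ be its upper-tail $p$-value, and set
\[
U_b=\cot(\pi p_b),\qquad \TC=\frac1B\sum_{b=1}^BU_b .
\]
Each $U_b$ is standard Cauchy. The test rejects at level $\alpha$ when $\TC\ge t_\alpha=\cot(\pi\alpha)$. The next condition is the one assumed in \eqref{eq:old}. Our main theorem does not need it.

\begin{condition}[Bounded spectrum]\label{c:bdd}
There are constants $c_1,c_2$ with $0<c_1\le\lambda_p\le\lambda_1\le c_2<\infty$.
\end{condition}

\subsection{Dependence between two projections}

The matrix $\mb A_b=\bS^{1/2}\mb P_b^\top(\mb P_b\bS\mb P_b^\top)^{-1/2}$ has orthonormal columns. With $\mb e_1$ the first coordinate vector, define the \emph{overlap}
\[
\beta=|\mb A_1^\top\mb A_2\mb e_1|^2 .
\]
This is the squared cosine of the angle between the first random subspace and a random direction in the second. Its law does not involve $n$, and $\beta<1$ almost surely because $k<p$.

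\begin{theo}\label{t:joint}
Suppose Conditions \ref{c:normal}--\ref{c:proj} hold. For $i\ne j$ and Borel sets $I,I'\subset(0,1)$ of Lebesgue measure at most $\alpha$,
\[
\PP(p_i\in I,\ p_j\in I')\le\E\,\alpha^{2/(1+\sqrt\beta)} .
\]
\end{theo}

For any fixed $k$, $p$ and $\bS$, the right side is $o(\alpha)$ as $\alpha\to0$. The projected tests are therefore tail independent, uniformly in $n$. Theorem 2.1 of \citet{OPXQ} gives tail independence for fixed $n$, bounded spectrum and $p\to\infty$.

The size of $\beta$ is described by the spectral index
\begin{equation}\label{eq:rho}
\varrho=1\wedge\min_{0\le r<k}\bigg\{\frac rk+\frac{k\sum_{i>r}\lambda_i^2}{(\sum_{i>r}\lambda_i)^2}\bigg\}.
\end{equation}
The second term is $k$ divided by one of the effective ranks of \citet{BLLT}.

\begin{lemm}\label{l:beta}
Under Conditions \ref{c:normal}--\ref{c:proj}, $\E\beta\ge c\varrho$, and $\E\beta^j\le(Cj^2\varrho)^j$ for all integers $j\ge1$. If Condition \ref{c:bdd} also holds, then $k/p\le\varrho\le c_2k/(c_1p)$ and $\E\beta^j\le(2j\varrho c_2/c_1)^j$.
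\end{lemm}

\subsection{Behavior of the statistic under the null}

For $\ell\ge1$ define
\begin{equation}\label{eq:Delta}
\omega(\ell)=(\ell\wedge n)\Big(1+\frac{\ell\wedge n}{\nu}\Big),\qquad \Delta(\ell)=\varrho\,\ell^2\omega(\ell).
\end{equation}
Put $L=\log(eB)$ and $\Delta=\Delta(L)$. The worst relative error of the Cauchy approximation is
\[
\mathcal E=\sup_{u\in\mathbb R}\bigg|\frac{\PP(\TC>u)}{\PP(W_C>u)}-1\bigg|
=\sup_{0<\alpha<1}\bigg|\frac{\PP(\TC\ge t_\alpha)}{\alpha}-1\bigg| .
\]

\begin{theo}\label{t:main}
There are absolute constants $C$ and $\delta_0\in(0,1/e)$ with the following property. For all $n,k,p,B$ and $\bS$ satisfying Conditions \ref{c:normal}--\ref{c:proj} and $\Delta\le\delta_0$,
\[
\mathcal E\le C\Delta\log^5(1/\Delta).
\]
\end{theo}

In the setting of \eqref{eq:old} we have $p\to\infty$ and $\Delta=O(1/p)$. Theorem \ref{t:main} thus contains \eqref{eq:old}, removes both restrictions on $u$, and gives the rate $p^{-1}\log^5p$.

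For fixed $B$, the theorem gives $\mathcal E\to0$ whenever $\varrho\to0$, however $n$ behaves. The index $\varrho$ tolerates $o(k)$ eigenvalues of any size. For example, an equicorrelation matrix with any correlation in $[0,1)$ has $\varrho\le1/k+k/(p-1)$. In that model the test is asymptotically exact at all levels as soon as $k\to\infty$ and $k/p\to0$.

\section{Sharpness and the Number of Projections}\label{sec:sharp}

We first show that the error is at least of order $\Delta$. We then describe the statistic when $\Delta$ does not vanish. Both results use the following condition, which includes the usual choice $k=\lfloor n/2\rfloor$ and holds automatically for fixed $n$.

\begin{condition}\label{c:k}
There is a constant $\varepsilon>0$ such that $k\le(1-\varepsilon)n$.
\end{condition}

\subsection{A lower bound for every covariance matrix}

\begin{theo}\label{t:lower}
Suppose Conditions \ref{c:normal}, \ref{c:proj} and \ref{c:k} hold. There are positive constants $c_\varepsilon,\delta_\varepsilon,B_\varepsilon$, depending only on $\varepsilon$, such that if $B\ge B_\varepsilon$ and $\Delta\le\delta_\varepsilon$, then
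\[
\mathcal E\ge\sup_u|\PP(\TC>u)-\PP(W_C>u)|\ge c_\varepsilon\Delta .
\]
\end{theo}

In this range, Theorems \ref{t:main} and \ref{t:lower} determine $\mathcal E$ up to the factor $\log^5(1/\Delta)$ for each individual $\bS$.

\subsection{The phase transition}

The variable $R_b=T_b^2/(n+T_b^2)$ has the ${\rm Beta}(k/2,m/2)$ law. Its standardized version is
\[
\xi_b=(NR_b-k)/s,\qquad s^2=2km/(N+2).
\]
Define $\kappa$ and $\sigma\ge0$ by
\begin{equation}\label{eq:sigma}
\kappa=\E\big[U_1\xi_1\mathbf 1\{|U_1|\le B\}\big],\qquad \sigma^2=\frac{mN}{n(N+2)}\,\kappa^2\,\E\beta .
\end{equation}

\begin{theo}\label{t:phase}
Consider any sequence of problems satisfying Conditions \ref{c:normal}--\ref{c:k}, with $k/p\to0$. Then $\E\beta\sim k\tr(\bS^2)/(\tr\bS)^2$, and the following hold.

(i) If $\Delta$ is bounded away from zero and infinity, then so is $\sigma$. Along any subsequence with $\sigma\to\sigma_0$,
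\[
\TC\stackrel d\to W_C+\sigma_0Z_0,
\]
where $Z_0$ is standard normal and independent of $W_C$. The limiting size exceeds $\alpha$ for every $\alpha\in(0,1/2)$.

(ii) If $\Delta\to\infty$, then $|\TC|\to\infty$ in probability.
\end{theo}

\begin{coro}\label{cor}
In the setting of Theorem \ref{t:phase}, the following are equivalent: (a) $\mathcal E\to0$; (b) $\TC\stackrel d\to W_C$; (c) $L^2(L\wedge n)(k+L\wedge n)=o(p)$.
\end{coro}

In three natural regimes, condition (c) takes the following form.
\begin{center}
\begin{tabular}{ll}
\hline
Regime & $\mathcal E\to0$ if and only if\\ \hline
$n$ fixed & $\log B=o(p^{1/2})$\\
$k\asymp n$ & $\log B=o\big(\max\{(p/n)^{1/3},\,p^{1/2}/n\}\big)$\\
$k$ fixed and $n\ge p^{1/4}$ & $\log B=o(p^{1/4})$\\ \hline
\end{tabular}
\end{center}
When $L\le k$, condition (c) is $(k/p)L^3\to0$, which has the form found by \citet{Ota}. For larger $L$, the extreme projected statistics lie outside the range of the normal approximation, and the exponent changes.

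\section{Tail Behavior under Strong Dependence}\label{sec:tail}

The index $\varrho$ is not small when $p$ is comparable to $k$, or when $\bS$ has about $k$ dominant eigenvalues. The approximation can still be justified at small levels. Let
\[
\theta=\sum_{i>k}\lambda_i\Big/\sum_{i\ge k}\lambda_i\in(0,1).
\]

\begin{theo}\label{t:tail}
Suppose Conditions \ref{c:normal}--\ref{c:proj} hold and $B$ is fixed. Let $u\to\infty$, with $n,k,p$ and $\bS$ allowed to depend on $u$. Then $\PP(\TC>u)/\PP(W_C>u)\to1$ in each of the following cases:

(i) $k$ is fixed and $\theta\log u\to\infty$;

(ii) Condition \ref{c:bdd} holds and $(1-k/p)\log u\to\infty$.
\end{theo}

Case (i) covers every fixed $p>k$ and every fixed $\bS$, uniformly in $n$. Case (ii) covers proportional growth of $n$, $k$ and $p$ with $\limsup k/p<1$.

\section{Conclusion}\label{sec:conc}

The accuracy of the Cauchy calibration of CRPT is governed by the index $\Delta$. A small $\Delta$ guarantees a small relative error at every level, for any covariance matrix. In the setting of Theorem \ref{t:phase}, the condition $\Delta\to0$ is also necessary.

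Some questions remain. We have not evaluated the constants, and we do not know whether the logarithm in Theorem \ref{t:main} is needed. Theorem \ref{t:phase} is proved only for a bounded spectrum and $k=o(p)$. Like \eqref{eq:old}, all our results assume Gaussian data with a common covariance matrix.

\appendix

\section{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_r$ for the $L^r$ norm of a real or complex random variable. Matrices such as $\mb A_b$ are written in an eigenbasis of $\bS$. This does not change the law of $\mb P_b$, whose columns we denote by $\mb g_{b,1},\ldots,\mb g_{b,p}\in\mathbb R^k$. Put
\[
\mb W_b=\mb P_b\bS\mb P_b^\top=\sum_i\lambda_i\mb g_{b,i}\mb g_{b,i}^\top,\qquad \Pi=\mb A_1\mb A_1^\top,\qquad \mb M=\E\Pi .
\]
By sign symmetry, $\mb M$ is diagonal. For every orthogonal $\mb O$, the matrix $\mb A_b\mb O$ has the law of $\mb A_b$. Hence $\mb e_1$ in the definition of $\beta$ may be replaced by an independent uniform unit vector, and $\E\beta=\tr(\mb M^2)/k$.

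Under $H_0$ there is a standard Gaussian $N\times p$ matrix $\mb Z$, with rows $\mb z_0^\top,\ldots,\mb z_n^\top$, such that
\[
\Big(\frac{n_1n_2}{n_1+n_2}\Big)^{1/2}(\bar{\mb x}-\bar{\mb y})=\bS^{1/2}\mb z_0,\qquad n\mb S=\bS^{1/2}\sum_{i=1}^n\mb z_i\mb z_i^\top\,\bS^{1/2}.
\]
We drop the subscript from $U_1$, $R_1$ and $\xi_1$. The $N\times k$ matrix $\mb Y=\mb Z\mb A_1$ is standard Gaussian. By the Sherman--Morrison formula, $R$ is the top left entry of $\mb Y(\mb Y^\top\mb Y)^{-1}\mb Y^\top$. Given $\mb Z$, the $p_b$ are independent and identically distributed. For a function $f$ of $\mb Y$, let
\[
\K f=\E(f\mid\mb Z).
\]
The variable $q=\min(p_1,1-p_1)$ is uniform on $(0,1/2)$, and $|U|=\cot(\pi q)\le1/q$. We put
\[
\psi_t=\K e^{\ii tU/B},\quad w_t=\E\psi_t=e^{-|t|/B},\quad X_t=B(\psi_t-w_t),\quad \delta(t)=\E e^{\ii t\TC}-e^{-|t|}.
\]
Finally, $\nu/2\le s^2\le2\nu$. The function $\omega$ is nondecreasing, $1\le\omega(\ell)\le2\ell^2$, and $\omega(a\ell)\le a^2\omega(\ell)$ for $a\ge1$.

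\section{Technical details}

\subsection{Proof of Theorem \ref{t:joint}}

\begin{proof}
Let $f=\mathbf 1\{p_1\in I\}$ and $f'=\mathbf 1\{p_1\in I'\}$. By conditional independence, the probability equals $\E(\K f\,\K f')\le\|\K f\|_2\|\K f'\|_2$. Lemma \ref{l:chaos} bounds each squared norm by $\E\alpha^{2/(1+\sqrt\beta)}$.
\end{proof}

\subsubsection{Technical Lemma for Theorem \ref{t:joint}}

Hypercontractivity is known to control joint extremes in terms of the largest canonical correlation; see \citet{BD}. Here that correlation can be close to one, because of a single spike. The next lemma replaces it by $\sqrt\beta$. The moment computation for products of isotropic matrices follows an idea of \citet{CN}.

\begin{lemm}\label{l:chaos}
Let $f=\sum_{d\ge0}f_d$ be the Wiener chaos expansion of a square integrable function of $\mb Y$. Then
\[
\|\K f\|_2^2\le\sum_{d\ge0}\E\beta^{d/2}\,\|f_d\|_2^2\le\E_\beta\|f\|_{1+\sqrt\beta}^2,
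\]
where $\E_\beta$ averages over the exponent only.
\end{lemm}

\begin{proof}
Write $f_d=\langle F_d,{:}\mb Y^{\otimes d}{:}\rangle$, with a symmetric tensor $F_d\in(\mathbb C^N\otimes\mathbb C^k)^{\otimes d}$ and the Wick product ${:}\cdot{:}$. Then $\|f_d\|_2^2=d!|F_d|^2$. Since $\mb A_1$ is an isometry and is independent of $\mb Z$,
\[
\K f_d=\big\langle\E(\mb I_N\otimes\mb A_1)^{\otimes d}F_d,\ {:}\mb Z^{\otimes d}{:}\big\rangle .
\]
Thus the $\K f_d$ are orthogonal, and $\|\K f_d\|_2\le\|\E\mb A_1^{\otimes d}\|\,\|f_d\|_2$.

Let $\mb C=\mb A_1^\top\mb A_2$. The matrix $\E\mb C^{\otimes d}=(\E\mb A_1^{\otimes d})^\top\E\mb A_1^{\otimes d}$ is symmetric and has norm $\|\E\mb A_1^{\otimes d}\|^2$. Take independent copies $\mb C_1,\ldots,\mb C_r$ of $\mb C$. For each fixed $\mb v$, the variable $|\mb C\mb v|$ has the law of $|\mb v|\sqrt\beta$. Successive conditioning gives $\E|\mb C_r\cdots\mb C_1\mb e_i|^d=(\E\beta^{d/2})^r$. Therefore, for $d\ge1$,
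\[
\|\E\mb C^{\otimes d}\|^r=\|\E(\mb C_r\cdots\mb C_1)^{\otimes d}\|
\le\E\Big(\sum_{i=1}^k|\mb C_r\cdots\mb C_1\mb e_i|\Big)^d\le k^d(\E\beta^{d/2})^r .
\]
Taking $r$th roots and letting $r\to\infty$ proves the first inequality. The second follows from Nelson's hypercontractive inequality, $\sum_da^d\|f_d\|_2^2\le\|f\|_{1+a}^2$ for $0\le a\le1$ \citep[Chapter 5]{Janson}.
\end{proof}

\subsection{Proof of Lemma \ref{l:beta}}

\begin{proof}
We use two standard facts. First, the squared length of the projection of a uniform unit vector of $\mathbb R^d$ on an $r$-dimensional subspace has $j$th moment
\begin{equation}\label{eq:betamom}
\prod_{i=0}^{j-1}\frac{r+2i}{d+2i}\le(2jr/d)^j .
\end{equation}
Second, Bernstein's inequality and a $1/4$-net of the sphere \citep[Theorem 2.8.2 and Section 4.4]{Ver} give, for $a_i\ge0$ and $x>0$,
\begin{equation}\label{eq:net}
\PP\Big\{\Big\|\sum_ia_i(\mb g_{b,i}\mb g_{b,i}^\top-\mb I)\Big\|>x\Big\}
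\le2\cdot9^k\exp\Big\{-c\min\Big(\frac{x^2}{\sum_ia_i^2},\frac{x}{\max_ia_i}\Big)\Big\}.
\end{equation}

{\bf Upper bound.} Since $\beta\le1$, we may assume that $\varrho$ is below a small absolute constant. Let $r$ attain the minimum in \eqref{eq:rho}. Rescale $\bS$ so that $\sum_{i>r}\lambda_i=1$, and put $a=\sum_{i>r}\lambda_i^2$. Then $\varrho=r/k+ka$.

The indices $i>r$ with $\lambda_i>4a$ have total weight at most $1/4$. Apply \eqref{eq:net} with $x=1/4$ to the other indices $i>r$. This shows that the event $\mathcal G=\{\mb W_1\succeq\mb I/2,\ \mb W_2\succeq\mb I/2\}$ satisfies
\[
\PP(\mathcal G^c)\le4\cdot9^ke^{-ck/\varrho}\le e^{-c'/\varrho}\le(Cj\varrho)^j .
\]

Let $\mb v$ be an independent uniform unit vector. Let $\mb H$ consist of the first $r$ rows of $\mb A_2$, let $\bG_b$ have rows $\mb g_{b,i}^\top$ for $i>r$, and let $\bL={\rm diag}(\lambda_i:i>r)$. On $\mathcal G$,
\[
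|\mb A_1^\top\mb A_2\mb v|\le|\mb H\mb v|+\sqrt2\,|\bG_1^\top\bL\bG_2\mb W_2^{-1/2}\mb v| .
\]
The matrix $\mb H$ is a contraction of rank at most $r$, so $\E|\mb H\mb v|^{2j}\le(2jr/k)^j$ by \eqref{eq:betamom}.

Given $(\mb P_2,\mb v)$, the square of the last norm is $|\bL\bG_2\mb W_2^{-1/2}\mb v|^2$ times a $\chi_k^2$ variable. If $\mb W_2\succeq\mb I/2$, each singular value of $\bL\bG_2\mb W_2^{-1/2}$ is at most $\sqrt2$ times the corresponding singular value of $\bL\bG_2$. Since $\mb v$ is uniform, it follows that
\[
\E\big[|\bG_1^\top\bL\bG_2\mb W_2^{-1/2}\mb v|^{2j}\mathbf 1_{\mathcal G}\big]
\le\E(\chi_k^2)^j\cdot2^j\,\E|\bL\bG_2\mb v|^{2j}\le(2jk)^j(4ja)^j .
\]
The last step uses Minkowski's inequality and $\|\chi_1^2\|_j\le2j$. The three estimates together give $\E\beta^j\le(Cj^2\varrho)^j$.

{\bf Lower bound.} Choose $\tau>0$ with $\sum_i\min(\lambda_i/\tau,1)=k/2$, and now let $r=\#\{i:\lambda_i\ge\tau\}$. Then $r\le k/2$ and $\sum_{i>r}\lambda_i=\tau(k/2-r)$.

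Fix $i$. Project $\mb g_{1,i}$ on the orthogonal complement of $\{\mb g_{1,l}:l\le r,\ l\ne i\}$, and let $\mb v$ be the direction of this projection. The entry $\Pi_{ii}$ is the largest squared $i$th coordinate of a unit vector in the range of $\bS^{1/2}\mb P_1^\top$. Hence
\[
\Pi_{ii}\ge\frac{\lambda_i(\mb g_{1,i}^\top\mb v)^2}{\lambda_i(\mb g_{1,i}^\top\mb v)^2+\sum_{l>r,\,l\ne i}\lambda_l(\mb g_{1,l}^\top\mb v)^2}.
\]
Here $(\mb g_{1,i}^\top\mb v)^2$ is chi-square with at least $k/2$ degrees of freedom. By the Paley--Zygmund inequality, it exceeds $k/4$ with probability at least $1/12$. The sum over $l$ is independent of it, and is at most $\tau k$ with probability at least $1/2$. Thus $M_{ii}\ge c\min(\lambda_i/\tau,1)$, and
\[
\E\beta\ge\frac ck\Big(r+\tau^{-2}\sum_{i>r}\lambda_i^2\Big).
\]
If $r\ge k/4$, this is at least $c\varrho/4$. Otherwise $\tau^{-1}\ge k/(4\sum_{i>r}\lambda_i)$, and it is at least $c\varrho/16$.

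{\bf Bounded spectrum.} The Cauchy--Schwarz inequality gives $\varrho\ge k/p$, and the choice $r=0$ gives $\varrho\le c_2k/(c_1p)$. As in Lemma 3.2 of \citet{OPXQ}, use $\mb W_1\succeq c_1\mb P_1\mb P_1^\top$. It shows that $c_1\beta$ is at most the squared length of the projection of $\bS^{1/2}\mb A_2\mb e_1$ on the row space of $\mb P_1$. That space is uniformly distributed and independent of $\mb A_2$, so \eqref{eq:betamom} gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\begin{proof}
The case $B=1$ is trivial, so let $B\ge2$. We use Lemmas \ref{l:degree}, \ref{l:master} and \ref{l:smooth} below.

{\bf Step 1: cancellation of the linear term.} For complex $z$ with $|z|\le1$, and $0\le w\le1$, put
\begin{equation}\label{eq:F}
F_B(z,w)=z^B-w^B-Bw^{B-1}(z-w)=(z-w)^2\sum_{i=0}^{B-2}(i+1)w^iz^{B-2-i}.
\end{equation}
Then $|F_B(z,w)|\le|z-w|^2(\sum_{i<B}w^i)^2$. Since $\E e^{\ii t\TC}=\E\psi_t^B$ and $\E\psi_t=w_t$, we have $\delta(t)=\E F_B(\psi_t,w_t)$. Let $\gamma_t=\min(1,|t|^{-1}+B^{-1})$. Then $\sum_{i<B}w_t^i\le B\gamma_t$, and so
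\begin{equation}\label{eq:dX}
|\delta(t)|\le\gamma_t^2\|X_t\|_2^2 .
\end{equation}

{\bf Step 2: the size of $\delta$.} Let $f=e^{\ii tU/B}-e^{\ii t'U/B}$ and $a=|t-t'|/B$. Then $|f|\le a/q$ and $\|f\|_2^2=2(1-e^{-a})\le2a$. Splitting at $q=e^{-\ell}$ gives $\|f\|_1\le2a\ell+(2e^{-\ell})^{1/2}\|f\|_2$. In the notation of Lemma \ref{l:master}, for every $\ell\ge1$,
\begin{equation}\label{eq:fnorm}
B[f]_\ell\le C\big\{\ell|t-t'|+(Be^{-\ell}|t-t'|)^{1/2}\big\}.
\end{equation}
Take $\ell=L+2\log(1/\Delta)$ and put $D=\Delta(\ell)$. Then $Be^{-\ell}\le\Delta^2$ and
\[
\Delta\le D\le(\ell/L)^4\Delta\le81\Delta\log^4(1/\Delta).
\]
If $\delta_0$ is small enough, Lemma \ref{l:master} applies and yields
\begin{equation}\label{eq:incr}
\|X_t-X_{t'}\|_2\le C\sqrt D\,\big(|t-t'|+\Delta|t-t'|^{1/2}\big).
\end{equation}
Also $X_0=0$, and $\|X_t\|_2\le B(\E\beta)^{1/2}\le CB\sqrt D$ by Lemma \ref{l:degree} with $j=1$. Consequently,
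\begin{equation}\label{eq:dsize}
\gamma_t\|X_t\|_2\le C\sqrt D\min(1,|t|+\Delta|t|^{1/2}),\qquad |\delta(t)|\le CD\min(1,t^2+\Delta^2|t|).
\end{equation}

{\bf Step 3: the increments of $\delta$.} Let $\Delta^2\le h\le1$ and $|t|>2h$. Regard $F_B$ as a function of $w$ and $X=B(z-w)$. Its partial derivatives are $z^{B-1}-w^{B-1}$ in $X$, and $BF_{B-1}(z,w)$ in $w$.

On the segment from $(\psi_t,w_t)$ to $(\psi_{t+h},w_{t+h})$, we have $|z|\le1$ and $\sum_{i<B}w^i\le2B\gamma_t$. Put $X^*=2\gamma_t(|X_t|+|X_{t+h}|)$. The two derivatives are then bounded by $X^*$ and $B(X^*)^2$, respectively. By \eqref{eq:dsize}, $\|X^*\|_2\le C\sqrt D\min(1,|t|)$. Using \eqref{eq:incr} and $|w_{t+h}-w_t|\le h/B$, we obtain
\begin{equation}\label{eq:dincr}
|\delta(t+h)-\delta(t)|\le\|X^*\|_2\|X_{t+h}-X_t\|_2+h\|X^*\|_2^2\le CDh\min(1,|t|).
\end{equation}

{\bf Step 4: inversion.} Fix $u$, put $v=1+\max(u,0)$, and apply Lemma \ref{l:smooth} with $\eta=\Delta v$. It suffices to show that
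\begin{equation}\label{eq:goal}
vI(x)\le CD\log(1/\Delta)\qquad\text{for }x\in\{u,u+\eta\}.
\end{equation}
Because $\eta\ge\Delta$ and $\chi$ decays rapidly,
\begin{equation}\label{eq:log}
\int\min(1,|t|^{-1})|\chi(\eta t)|\,dt\le C\log(1/\Delta).
\end{equation}
If $u\le\pi$, then \eqref{eq:goal} follows from $I(x)\le\int|g|$, \eqref{eq:dsize} and \eqref{eq:log}. If $v\ge\Delta^{-2}$, then \eqref{eq:dsize} gives
\[
vI(x)\le CDv(\eta^{-2}+\Delta^2\eta^{-1})\le CD .
\]

In the remaining case, $h=\pi/x$ satisfies $\Delta^2\le h\le\min(1,2\pi/v)$. A shift of $t$ by $h$ changes the sign of $e^{-\ii tx}$, so
\[
I(x)\le\frac12\int|g(t+h)-g(t)|\,dt .
\]
By \eqref{eq:dsize}, the range $|t|\le2h$ contributes at most $CDh$. The derivative of $\chi(\eta t)/t$ is bounded by $C/t^2$. Hence for $|t|>2h$, \eqref{eq:dsize} and \eqref{eq:dincr} give
\[
|g(t+h)-g(t)|\le CDh\big\{\min(1,|t+h|^{-1})\,|\chi(\eta(t+h))|+\min(1,t^{-2})\big\}.
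\]
Integrating with \eqref{eq:log} yields $I(x)\le CDh\log(1/\Delta)$. This proves \eqref{eq:goal}.
\end{proof}

\subsubsection{Technical Lemmas for Theorem \ref{t:main}}

Let $Q_0=1,\ Q_1=\xi,\ Q_2,\ldots$ be the orthonormal polynomials in $\xi$, regarded as random variables.

\begin{lemm}\label{l:degree}
If a square integrable function $f$ of $R$ is orthogonal to $Q_0,\ldots,Q_{j-1}$, then $\|\K f\|_2^2\le\E\beta^j\,\|f\|_2^2$.
\end{lemm}

\begin{proof}
We claim that if $h$ is a polynomial of degree at most $d$, then $\E\{h(\mb Y)\mid R\}$ is a polynomial in $R$ of degree at most $d/2$. Given the claim, $f$ has no chaos component of degree below $2j$, and Lemma \ref{l:chaos} completes the proof.

Write $\mb Y=\mb V(\mb Y^\top\mb Y)^{1/2}$. The matrix $\mb V$ is uniform among matrices with orthonormal columns, and is independent of $\mb Y^\top\mb Y$. Let $\mb v_0^\top$ be its first row and $\mb V_1$ the other $n$ rows, so that $R=|\mb v_0|^2$. We average $h$ three times, which leaves its conditional mean given $R$ unchanged.

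Averaging over $\mb Y^\top\mb Y$ gives a polynomial in $\mb V$ of degree at most $d$. Next average over $\mb V_1\mapsto\mb O\mb V_1$ with $\mb O$ orthogonal. By the first fundamental theorem for the orthogonal group \citep{Weyl}, an invariant homogeneous polynomial in $\mb V_1$ is a polynomial of half the degree in $\mb V_1^\top\mb V_1=\mb I-\mb v_0\mb v_0^\top$. We thus obtain a polynomial in $\mb v_0$ of degree at most $d$. Averaging over the direction of $\mb v_0$ gives a polynomial in $|\mb v_0|^2$ of degree at most $d/2$.
\end{proof}

\begin{lemm}\label{l:poly}
For every $j\ge1$, almost surely $|Q_j|\le\{C\omega(\log(e/q))\}^{j/2}$.
\end{lemm}

\begin{proof}
Write $R=S_1/(S_1+S_2)$ with independent $S_1\sim\chi_k^2$ and $S_2\sim\chi_m^2$. Since $R$ is independent of $S_1+S_2$,
\[
NR-k=N^{-1}\E\{m(S_1-k)-k(S_2-m)\mid R\}.
\]
Jensen's inequality and the standard bound $\|\chi_d^2-d\|_r\le C(\sqrt{dr}+r)$ give $\|NR-k\|_r\le C(\sqrt{\nu r}+r)$ for $r\ge1$. Also $|NR-k|\le N$. Hence $\|\xi\|_r\le C\omega(r)^{1/2}$.

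If $z$ is the realized value of $\xi$, then $\PP(|\xi|\ge|z|)$ is at least the realized value of $q$. Markov's inequality with $r=\log(e/q)$ therefore gives
\begin{equation}\label{eq:xi}
1+|\xi|\le C\omega(\log(e/q))^{1/2}.
\end{equation}

Next let $f_\xi$ be the density of $\xi$, and put $G(z)=\E[\xi\mathbf 1\{\xi>z\}]$. Differentiating $x^{k/2}(1-x)^{m/2}$ shows that, inside the support,
\begin{equation}\label{eq:stein}
G(z)=\tau(z)f_\xi(z),\qquad \tau(z)=\frac{N+2}N\Big(1+\frac{sz}k\Big)\Big(1-\frac{sz}m\Big).
\end{equation}
Since $\E\xi^2=1$ and $\E\xi^4\le C$, we have $G(0)=\E|\xi|/2\ge c$. Moreover $G(z)\ge G(0)-|z|$, and $\tau\le C$ on $[-1,1]$. As $G$ vanishes outside the support, there is an absolute $a>0$ such that $f_\xi\ge c$ on $[-a,a]$.

Expand $Q_j=\sum_{i\le j}b_iP_i(\xi/a)$ in Legendre polynomials. The density bound and $\E Q_j^2=1$ imply $|b_i|\le C\sqrt{2i+1}$. The three-term recurrence gives $|P_i(x)|\le(1+2|x|)^i$ for all real $x$. Thus $|Q_j|\le\{C(1+|\xi|)\}^j$, and \eqref{eq:xi} finishes the proof.
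\end{proof}

\begin{lemm}\label{l:master}
For $\ell\ge1$ and a square integrable function $f$ of $R$, put $[f]_\ell=\|f\|_1+e^{-\ell/2}\|f\|_2$. There is an absolute $\delta_1>0$ such that, if $\Delta(\ell)\le\delta_1$, then
\begin{align}
\|\K f-\E f-\E(f\xi)\,\K\xi\|_2&\le C\varrho\,\omega(\ell)\,[f]_\ell,\label{eq:m1}\\
\|\K f-\E f\|_2&\le C\{\varrho\,\omega(\ell)\}^{1/2}[f]_\ell.\label{eq:m2}
\end{align}
Under Condition \ref{c:bdd} it suffices that $\Delta(\ell)/\ell\le\delta_1$, with $C$ and $\delta_1$ depending on $c_2/c_1$.
\end{lemm}

\begin{proof}
Write $\omega=\omega(\ell)$ and $J=\lceil\ell\rceil+1\le3\ell$, and let $1\le j\le J$. On $\{q\ge e^{1-\ell}\}$, Lemma \ref{l:poly} gives $|Q_j|\le(C\omega)^{j/2}$. For $q=e^{1-\ell-x}$ with $x>0$, it gives
\[
Q_j^2\le(C\omega)^j(1+x/\ell)^{2j}\le(144C\omega)^j\{1+x/(12\ell)\}^{2j}\le(144C\omega)^je^{x/2}.
\]
Integrating over $x$ shows that $\E[Q_j^2\mathbf 1\{q<e^{1-\ell}\}]\le(C\omega)^je^{-\ell}$. By the Cauchy--Schwarz inequality, there is an absolute $C_1\ge1$ with
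\begin{equation}\label{eq:coef}
|\E(fQ_j)|\le(C_1\omega)^{j/2}[f]_\ell .
\end{equation}

For $2\le j\le J$ we have $j^2\varrho\omega\le9\Delta(\ell)$. So for small $\delta_1$, Lemma \ref{l:beta} gives
\begin{equation}\label{eq:geom}
\{(C_1\omega)^j\E\beta^j\}^{1/2}\le(Cj^2\varrho\omega)^{j/2}\le Cj^2e^{-j}\varrho\omega .
\end{equation}
Under Condition \ref{c:bdd}, the middle term can be replaced by $(Cj\varrho\omega)^{j/2}$. Since $j\varrho\omega\le3\Delta(\ell)/\ell$, the final bound then holds under the weaker assumption.

Now write $f=\sum_{j<J}\E(fQ_j)Q_j+\tilde f$, so that $\|\tilde f\|_2\le\|f\|_2$. By Lemma \ref{l:degree}, \eqref{eq:coef} and \eqref{eq:geom}, the left side of \eqref{eq:m1} is at most
\[
C\varrho\omega[f]_\ell\sum_{j\ge2}j^2e^{-j}+CJ^2e^{-J}\varrho\omega\|f\|_2\le C\varrho\omega[f]_\ell .
\]
Finally, \eqref{eq:m2} follows from \eqref{eq:m1}, \eqref{eq:coef} with $j=1$, the bound $\|\K\xi\|_2^2\le\E\beta\le C\varrho$, and $\varrho\omega\le1$.
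\end{proof}

\begin{lemm}\label{l:smooth}
Fix a random variable $\zeta$ whose density is infinitely differentiable and supported in $[0,1]$, and let $\chi$ be its characteristic function. For $u\in\mathbb R$, $v=1+\max(u,0)$ and $0<\eta\le v/2$, put
\[
g(t)=\delta(t)\chi(\eta t)/t,\qquad I(x)=\Big|\int e^{-\ii tx}g(t)\,dt\Big| .
\]
Then
\[
\bigg|\frac{\PP(\TC>u)}{\PP(W_C>u)}-1\bigg|\le C\eta/v+Cv\max\{I(u),I(u+\eta)\}.
\]
\end{lemm}

\begin{proof}
By \eqref{eq:dX}, $|\delta(t)|\le B^2(1-w_t^2)\le2B|t|$, so $g$ is integrable. Take $\zeta$ independent of $\TC$ and $W_C$. By Fourier inversion, the distribution functions of $\TC+\eta\zeta$ and $W_C+\eta\zeta$ differ at $x$ by $I(x)/(2\pi)$. Since $0\le\zeta\le1$,
\[
\PP(W_C>u+\eta)-I(u+\eta)\le\PP(\TC>u)\le\PP(W_C>u-\eta)+I(u).
\]
It remains to note that $\PP(|W_C-u|\le\eta)\le C\eta/v^2$ and $\PP(W_C>u)\ge c/v$.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

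\begin{proof}
Let $1\le t\le2$. In the sum in \eqref{eq:F}, replace $z=\psi_t$ by $w_t$. Since $|\psi_t^i-w_t^i|\le\min(2,|X_t|)$ for $i\le B$,
\[
\Big|\delta(t)-\frac{B-1}{2B}\,w_t^{B-2}\,\E X_t^2\Big|\le\E\{|X_t|^2\min(2,|X_t|)\}.
\]
By Lemma \ref{l:linear}, $X_t=\ii t\sigma V+r_t$ with $\|r_t\|_2\le C\sqrt\Delta/L$ and $\sigma^2\le C\Delta$. Hence $|\E X_t^2+t^2\sigma^2|\le C\Delta/L$. The right side of the last display is at most
\[
C(\sigma^3\E|V|^3+\|r_t\|_2^2)\le C(\Delta^{3/2}+\Delta/L^2).
\]
It follows that $\operatorname{Re}\delta(t)\le-c\sigma^2+C\Delta(L^{-1}+\sqrt\Delta)$. By Lemma \ref{l:quant}, this is at most $-c_\varepsilon\Delta$ when $B_\varepsilon$ is large and $\delta_\varepsilon$ is small.

Fix a smooth probability density $\varphi$ supported in $[1,2]$, and put $h(x)=\int\varphi(t)\cos(tx)\,dt$. This is a Schwartz function. Integration by parts gives
\[
c_\varepsilon\Delta\le|\E h(\TC)-\E h(W_C)|\le\sup_u|\PP(\TC>u)-\PP(W_C>u)|\int|h'| .
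\]
The supremum is at most $\mathcal E$ because $\PP(W_C>u)\le1$.
\end{proof}

\subsubsection{Technical Lemmas for Theorem \ref{t:lower}}

Let $\xi(x)$ denote the value of $\xi$ when $p_1=x$. It is a decreasing function of $x$. The event $\{|U|\le B\}$ equals $\{q\ge q_B\}$, where $1/(4B)\le q_B\le1/(\pi B)$. Thus
\begin{equation}\label{eq:kappa}
\kappa=\int_{q_B}^{1/2}\cot(\pi x)\{\xi(x)-\xi(1-x)\}\,dx,
\end{equation}
and the integrand is nonnegative.

\begin{lemm}\label{l:linear}
Let $V$ be the centred Gaussian quadratic form $\mb z_0^\top\mb M\mb z_0-N^{-1}\sum_{i=0}^n\mb z_i^\top\mb M\mb z_i$, divided by its standard deviation. Then $\E|V|^3\le C$ and $\sigma^2\le C\Delta$. If either hypothesis of Lemma \ref{l:master} holds with $\ell=L$, then
\[
\|X_t-\ii t\sigma V\|_2\le C(1+t^2)(\sqrt\Delta+\Delta)/L,
\]
where $C$ depends on $c_2/c_1$ under the second hypothesis.
\end{lemm}

\begin{proof}
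The moment bound on $V$ holds for every standardized Gaussian quadratic form. Write $\omega=\omega(L)$. By \eqref{eq:xi} and \eqref{eq:kappa}, $0\le\kappa\le CL\sqrt\omega$. Hence $\sigma^2\le C\Delta$.

By \eqref{eq:m1} and \eqref{eq:fnorm},
\begin{equation}\label{eq:lin1}
\|X_t-B\,\E(e^{\ii tU/B}\xi)\,\K\xi\|_2\le C(1+|t|)\Delta/L .
\end{equation}
Since $\E\xi=0$, Taylor's formula and \eqref{eq:xi} give
\begin{equation}\label{eq:lin2}
|B\,\E(e^{\ii tU/B}\xi)-\ii t\kappa|\le\frac{t^2}{2B}\E[U^2|\xi|;q\ge q_B]+2B\,\E[|\xi|;q<q_B]\le C(1+t^2)\sqrt\omega .
\end{equation}

It remains to approximate $\K\xi$. Let $\mb r_0,\ldots,\mb r_n$ be the rows of $\mb Y$. As $\xi$ is centred and even in $\mb Y$, it has chaos components only in degrees $2,4,\ldots$. It is invariant under orthogonal maps acting on the right of $\mb Y$, and under those acting on its last $n$ rows. Its second component is therefore a centred combination of $|\mb r_0|^2$ and $\sum_i|\mb r_i|^2$. Since $\xi$ is independent of $\sum_i|\mb r_i|^2$, this component is a multiple of
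\[
H=|\mb r_0|^2-N^{-1}\sum_{i=0}^n|\mb r_i|^2 .
\]
The polar decomposition in Lemma \ref{l:degree} gives $\E(H\mid R)=NR-k$, so $\E(H\xi)=s$. Also $\E H^2=2kn/N$. Finally, $\K H$ is the quadratic form in the statement, and its variance is $2n\tr(\mb M^2)/N=\E H^2\,\E\beta$. Applying Lemma \ref{l:chaos} to the components of degree at least four, we get
\begin{equation}\label{eq:lin3}
\Big\|\K\xi-\Big\{\frac{mN\,\E\beta}{n(N+2)}\Big\}^{1/2}V\Big\|_2\le(\E\beta^2)^{1/2}\le C\varrho .
\end{equation}
Combine \eqref{eq:lin1}--\eqref{eq:lin3}, using $\|\K\xi\|_2\le C\sqrt\varrho$, $\sqrt{\varrho\omega}=\sqrt\Delta/L$ and $\kappa\varrho\le C\Delta/L$.
\end{proof}

\begin{lemm}\label{l:quant}
Under Condition \ref{c:k}, we have $\xi(e^{-\ell})\ge c_\varepsilon\omega(\ell)^{1/2}$ for all $\ell\ge\ell_\varepsilon$, and $\sigma^2\ge c_\varepsilon\Delta$ for all $B\ge B_\varepsilon$.
\end{lemm}

\begin{proof}
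In this proof constants may depend on $\varepsilon$. We have $m\ge\varepsilon N$ and $s^2\asymp\nu\asymp k$. For $0\le z\le m/(2s)$, \eqref{eq:stein} gives $\tau(z)\ge c(1+z/\sqrt k)$ and $(\log G)'(z)=-z/\tau(z)$. Integrating and applying the Cauchy--Schwarz inequality, we obtain
\[
\PP(\xi>z)\ge G(z)^2\ge c\exp\{-C\min(z^2,z\sqrt k)\}.
\]
Take $z=a\,\omega(\ell)^{1/2}$ with a small constant $a$. Then $z\le Can/\sqrt k\le m/(2s)$, and $\min(z^2,z\sqrt k)\le Ca\ell$. So $\PP(\xi>z)\ge ce^{-\ell/2}\ge e^{-\ell}$ for large $\ell$. This is the first claim.

Similarly $\PP(\xi<0)\ge G(0)^2\ge c$, so $\xi(1-x)\le0$ for $x\le c$. Restricting \eqref{eq:kappa} to $1/B\le x\le e^{-L/2}$ now gives, for large $B$,
\[
\kappa\ge cL\,\omega(L/2)^{1/2}\ge cL\,\omega(L)^{1/2}/2 .
\]
The second claim follows from \eqref{eq:sigma} and $\E\beta\ge c\varrho$.
\end{proof}

\subsection{Proof of Theorem \ref{t:phase} and Corollary \ref{cor}}

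\begin{proof}[Proof of Theorem \ref{t:phase}]
Constants may now depend on $\varepsilon$ and $c_2/c_1$. Recall that $\varrho\asymp k/p\to0$.

For each fixed $x>0$, \eqref{eq:net} shows that $\|\mb W_1/\tr\bS-\mb I\|\le x$ outside an event whose probability is exponentially small in $p$. Since $\Pi_{ii}=\lambda_i\mb g_{1,i}^\top\mb W_1^{-1}\mb g_{1,i}\le1$, it follows that
\begin{equation}\label{eq:M}
M_{ii}=\{1+o(1)\}\,k\lambda_i/\tr\bS\qquad\text{uniformly in }i .
\end{equation}
(Finer approximations of $\mb M$ are given by \citealp{DLLM}.) This proves the formula for $\E\beta$.

{\bf Proof of (i).} Since $\Delta\le2\varrho L^4$, we have $L\to\infty$ and $\Delta/L\to0$. Lemmas \ref{l:linear} and \ref{l:quant} give $\sigma^2\asymp\Delta$, and $X_t=\ii t\sigma V+o_p(1)$ for each fixed $t$.

The variable $V$ is a standardized weighted sum of independent centred $\chi_1^2$ variables. By \eqref{eq:M}, all its weights are $O(p^{-1/2})$, so $V\stackrel d\to N(0,1)$. Moreover,
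\[
\psi_t^B=e^{-|t|}\Big(1+\frac{X_t}{Bw_t}\Big)^B=e^{-|t|+\ii t\sigma V}+o_p(1).
\]
Bounded convergence gives $\E e^{\ii t\TC}\to\exp(-|t|-\sigma_0^2t^2/2)$.

The limit law is symmetric. For $\alpha<1/2$, any nonzero shift of $W_C$ strictly lowers the probability of $[-t_\alpha,t_\alpha]$. Hence the limiting size exceeds $\alpha$.

{\bf Proof of (ii).} We show that a tiny rescaling of $\mb z_0$ changes the statistic by a diverging amount. Fix $a>0$ and put $h=a/\sqrt p$. Let $T'$ be the statistic computed after multiplying $\mb z_0$ by $e^{h/2}$. This adds $h$ to every $y_b=\log T_b^2$.

By \eqref{eq:stein}, $dp_b/dy_b=-sG(\xi_b)/2$. Also $G(\xi_b)\ge\xi_b^+p_b$, where $\xi_b^+=\max(\xi_b,0)$. Hence $dU_b/dy_b\ge s\xi_b^+/(2\pi p_b)$. The right side is nondecreasing in $y_b$, so
\begin{equation}\label{eq:shift}
T'-\TC\ge\frac{hs}{2\pi B}\sum_{b=1}^B\frac{\xi_b^+}{p_b}.
\end{equation}

Fix $K>0$. Since $\Delta(1)\to0$ and $\Delta(L)\to\infty$, there is eventually an $\ell\in[1,L]$ with $\Delta(\ell)=K$. Moreover $\ell\to\infty$, because $K\le2\varrho\ell^4$. Let
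\[
f(x)=x^{-1}\mathbf 1\{e^{-\ell/2}\le x\le e^{-\ell/4}\}.
\]
The variable $f=f(p_1)$ has $\E f=\ell/4$ and $\|f\|_2^2\le e^{\ell/2}$. As $\Delta(\ell)/\ell\to0$, we may apply \eqref{eq:m2}. Conditioning on $\mb Z$ then gives
\[
{\rm Var}\Big\{\frac1B\sum_bf(p_b)\Big\}\le\frac{e^{\ell/2}}B+\|\K f-\E f\|_2^2\le C(1+K).
\]
So $B^{-1}\sum_bf(p_b)\ge\ell/8$ with probability tending to one. By Lemma \ref{l:quant}, $\xi_b\ge c\,\omega(\ell)^{1/2}$ whenever $f(p_b)>0$. Since $hs\ge ca\sqrt\varrho$, \eqref{eq:shift} yields $T'-\TC\ge ca\sqrt K$ with probability tending to one. As $K$ is arbitrary, $T'-\TC\to\infty$ in probability.

Now condition on everything except $|\mb z_0|$. The statistic is then an increasing function of $\log|\mb z_0|^2$. This variable has the law of $\log\chi_p^2$, whose density is at most $C\sqrt p$. For fixed $x>0$, the event $\{\TC\le x<T'\}$ confines it to an interval of length at most $h$. Therefore
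\[
\PP(|\TC|\le x)\le\PP(T'-\TC\le2x)+\PP(\TC\le x<T')\le o(1)+Ca .
\]
Letting $a\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $\varrho\asymp k/p$ and $\nu\asymp k$, condition (c) is equivalent to $\Delta\to0$. Theorem \ref{t:main} shows that (c) implies (a), and clearly (a) implies (b). If (c) fails, then along a subsequence $\Delta$ tends to a limit in $(0,\infty]$. Theorem \ref{t:phase} then rules out (b).
\end{proof}

\subsection{Proof of Theorem \ref{t:tail}}

\begin{proof}
For $|x|\le1$ and $3/2\le r\le2$, we have $\E|e^{\ii xU}-1|^r\le\E\min(2,|x|/q)^r\le C|x|$. Take $r=1+\max(\sqrt\beta,1/2)$, for which $2/r\ge1+(1-\beta)/4$. Lemma \ref{l:chaos} gives
\[
\|\K(e^{\ii xU}-1)\|_2^2\le C\,\E|x|^{1+(1-\beta)/4}.
\]
This bound is trivially true for $|x|>1$. By \eqref{eq:dX}, it follows that $|\delta(t)|\le CB\,\E|t|^{1+(1-\beta)/4}$. Lemma \ref{l:smooth} with $\eta=a(1+u)$ and $0<a\le1/2$ now gives, for $u\ge1$,
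\[
\bigg|\frac{\PP(\TC>u)}{\PP(W_C>u)}-1\bigg|\le Ca+CBa^{-5/4}\,\E u^{-(1-\beta)/4}.
\]
It therefore suffices to prove that $(1-\beta)\log u\to\infty$ in probability.

Call a family of nonnegative variables $X$ \emph{bounded below} if $\sup\PP(X\le x)\to0$ as $x\to0$. Products of finitely many such families are bounded below. So are their convex combinations with deterministic weights $a_i$, since Markov's inequality gives
\begin{equation}\label{eq:convex}
\PP\Big(\sum_ia_iX_i\le x\Big)\le\PP\Big(\sum_ia_i\mathbf 1\{X_i\le2x\}\ge\frac12\Big)\le2\sup_i\PP(X_i\le2x).
\end{equation}

{\bf Case (i).} Choose a unit vector $\mb e\in\mathbb R^k$ orthogonal to $\mb g_{2,1},\ldots,\mb g_{2,k-1}$, as a function of these vectors. Then $\mb h=\bS^{1/2}\mb P_2^\top\mb e$ lies in the range of $\mb A_2$. Its coordinates vanish for $i<k$, and are independent $N(0,\lambda_i)$ variables for $i\ge k$.

Let $\mb v$ be an independent uniform unit vector, and let $\mb v_*$ be a top right singular vector of $(\mb I-\Pi)\mb A_2$. Then $1-\beta$ has the law of
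\[
|(\mb I-\Pi)\mb A_2\mb v|^2\ge(\mb v^\top\mb v_*)^2\,\frac{|(\mb I-\Pi)\mb h|^2}{|\mb h|^2}.
\]
Put $\mu=\sum_{i>k}\lambda_i(1-\Pi_{ii})$. The right side equals
\[
\theta\cdot(\mb v^\top\mb v_*)^2\cdot\frac{\sum_{i\ge k}\lambda_i}{|\mb h|^2}\cdot\frac{|(\mb I-\Pi)\mb h|^2}{\mu}\cdot\frac{\mu}{\sum_{i>k}\lambda_i}.
\]
We check that each of the four random factors is bounded below. The law of the first depends only on $k$. For the second, use Markov's inequality. Given $\Pi$, the third is a nonnegative combination of $\chi_1^2$ variables with total weight at least one, so \eqref{eq:convex} applies. For the fourth, the Sherman--Morrison formula gives, for $i>k$,
\[
\frac1{1-\Pi_{ii}}=1+\lambda_i\mb g_{1,i}^\top\Big(\sum_{l\ne i}\lambda_l\mb g_{1,l}\mb g_{1,l}^\top\Big)^{-1}\mb g_{1,i}
\le1+\mb g_{1,i}^\top\Big(\sum_{l\le k}\mb g_{1,l}\mb g_{1,l}^\top\Big)^{-1}\mb g_{1,i}.
\]
The law of the last expression depends only on $k$, so \eqref{eq:convex} applies again. Thus $(1-\beta)/\theta$ is bounded below, uniformly in $p$ and $\bS$. This proves case (i).

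{\bf Case (ii).} The variable $1-\beta$ is the squared distance from $\mb A_2\mb e_1$ to the range of $\bS^{1/2}\mb P_1^\top$. It is at least $c_1$ times the squared distance from $\bS^{-1/2}\mb A_2\mb e_1$ to the range of $\mb P_1^\top$. Hence it stochastically dominates $c_1/c_2$ times a ${\rm Beta}((p-k)/2,k/2)$ variable.

After division by $1-k/p$, that beta variable has the form $\{\chi_{p-k}^2/(p-k)\}\cdot\{p/\chi_p^2\}$. The first factor is bounded below by \eqref{eq:convex}, and the second by Markov's inequality. Thus $(1-\beta)/(1-k/p)$ is bounded below, which proves case (ii).
\end{proof}

\end{document}
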